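# How Many Clicks per User Are Enough? Minimax Estimation of Causal Effects on CVR under Unobserved User Traits

Claude

*Autonomous unpublished manuscript*

## Abstract

Conversion is observed only after a click, and the traits that make a user click often affect conversion too. Estimators of causal effects on post-click conversion rate (CVR) that adjust for recorded covariates cannot remove this bias. Repeated impressions of the same user can, and we determine how much repetition is needed.

Suppose $n$ users have arbitrary unobserved traits, and each has at least $\kappa\log n$ expected clicks under the treatment of interest. We construct an estimator that uses no propensity or click model. Its error is at most $n^{-\sigma(\kappa)}$ up to logarithmic factors, where
$$\sigma(\kappa)=2\int_0^{\sqrt\kappa}\sqrt{(1-\pi^2y^2)_+}\,dy .$$
If a fraction $n^{-1/2}$ of the records may be arbitrary, this rate is minimax for every $\kappa$, and the threshold for root-$n$ estimation is exactly $\kappa=1/\pi^2$. Averaging per-user conversion rates requires $\kappa=1/2$.

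With clean data the same rate is minimax for $\kappa\le 1/(\pi^2+4)$. There is then a sharp threshold between $0.090$ and $0.102$, above which one can match an oracle that knows every user's true CVR.

## 1 Introduction

A platform that issues coupons wants to know whether they help or hurt users who have already clicked. Let $A$ be the treatment, $Y_1$ the click indicator and $Y_2\le Y_1$ the conversion indicator. Dan, Li, Deng and Wang (2026) study the estimand
$$\mathbb E\big[\mathbb P(Y_2(a)=1\mid Y_1(a)=1,X)\big],$$
where $X$ is a vector of recorded covariates. They propose a debiased estimator and analyze it when three nuisance functions are learned at rate $o(n^{-1/4})$.

Their paper points out two obstacles. First, covariates rarely block the dependence between clicking and converting. A coupon that attracts reluctant buyers can therefore lower this estimand without changing any user's conversion rate. Second, the debiasing term divides by a fitted click probability, which is unstable when clicks are rare.

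Platform logs offer a way around both, because the same user appears many times. Let $U$ collect all stable traits of a user, recorded or not, and consider
$$\psi_a=\mathbb E\big[\mathbb P(Y_2(a)=1\mid Y_1(a)=1,U)\big].$$
This estimand does not depend on which users a treatment induces to click. However, each user now has separate nuisance parameters and only a few clicks, so the $n^{-1/4}$ conditions are out of reach. The natural question is how many clicks per user can replace them.

This paper makes three contributions.

(1) We construct an estimator that weights each user according to their number of clicks. If every user has at least $\lambda$ expected clicks, bounded weights achieve bias $O(e^{-c\lambda})$ for every $c<\pi^2/2$. The plug-in estimator has $c=1$.

(2) We prove a lower bound over all estimators that matches up to logarithmic factors. With a small fraction of corrupted records, it holds for all $\lambda$ and gives the root-$n$ threshold $\pi^{-2}\log n$. It holds even in a randomized experiment with a known distribution of click behavior.

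(3) For clean data we characterize the minimax exponent at every $\kappa$ and prove a sharp threshold for oracle performance. All our results allow a pretrained CVR model with error $r$, which replaces $\log n$ by $\log(nr^2)$.

## 2 Related Works

### 2.1 Debiased CVR Estimation

Entire-space models (Ma et al., 2018) and ideal-loss methods (Schnabel et al., 2016; Wang et al., 2019) correct click selection through a fitted click model. Dan et al. (2026) target the causal estimand directly. Jin and Syrgkanis (2025) show, for a broad class of functionals, that the product of two nuisance errors cannot be improved when only black-box error bounds are available. We use the additional information that impressions can be grouped by user.

### 2.2 Causal Inference with Few Observations per Unit

Chernozhukov et al. (2013) bound average effects in nonseparable panels and show that the bounds can shrink exponentially with the panel length. Lee and Weidner (2026) construct bounds by pooling a limited number of observations with equal covariates, which yields polynomial weights in the propensity score. Our count weights are of the same general kind. Zeng et al. (2024) study covariates with many levels and determine the minimax rate up to logarithmic factors. They place no lower bound on the mass of a level, so their bias decays only polynomially in the number of observations per level.

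### 2.3 Poisson Mixtures and Duality

The closest work is Ali (2026), who studies the mean latent proportion in a bivariate Poisson mixture, which is the functional underlying $\psi_a$. For intensities in a fixed bounded interval, that paper finds the sharp coefficient of $\log n/\log\log n$ in the logarithm of the minimax risk.

Wu and Yang (2019) study the related problem of support size estimation with Chebyshev weights. In our notation their risk is $\exp\{-\Theta(\sqrt{\lambda\log n}\vee\lambda\vee 1)\}$. When $\lambda\asymp\log n$, this leaves the power of $n$ undetermined.

Our lower bound uses the duality between two-point tests and linear estimators (Donoho and Liu, 1991; Juditsky and Nemirovski, 2009). Combining it with complex analysis follows Polyanskiy, Suresh and Wu (2017) and Polyanskiy and Wu (2019). We build an entire function by rounding a mass distribution, a classical device in the theory of multipliers (Koosis, 1992).

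**Research gap:** These works do not give the polynomial rate when the number of clicks per user grows like $\log n$, or the point at which root-$n$ estimation becomes possible. We obtain both from one explicit extremal function.

## 3 Problem Formulation and Notations

**Notation.** The symbol $\pi$ always means $3.14\ldots$, and $c,C$ are positive absolute constants. Complex square roots have nonnegative real part. We write $\mathbb E_x$ for expectation over $N\sim\mathrm{Poi}(x)$ and $\mathrm{poi}_x(j)$ for its mass function. For a real sequence $u=(u_j)_{j\ge0}$, put
$$f_u(z)=e^{-z}\sum_{j\ge0}u_j\frac{z^j}{j!},\qquad\text{so that } f_u(x)=\mathbb E_xu_N .$$

We observe $n$ i.i.d. users, each with a latent type $U$ of unrestricted distribution. Given $U$, the user receives $\mathrm{Poi}(\omega(U))$ impressions, whose triples $(A,Y_1,Y_2)$ are i.i.d. The treatment takes finitely many values. Fix one value $a$ and define
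$$p_a=\mathbb P(A=a\mid U),\qquad \mu_k=\mathbb E(Y_k\mid U,A=a),\qquad q=\mu_2/\mu_1,\qquad \Lambda=\omega\, p_a\,\mu_1 .$$

If treatment is unconfounded given $U$, then $\psi_a=\mathbb E[q]$, and we take this as the statistical target. If $U$ also blocks the dependence between clicking and potential conversion, $\psi_a$ is the conversion probability under treatment $a$ and a forced click. Its contrasts are then controlled direct effects (Robins and Greenland, 1992).

Let $N$ and $K$ count a user's clicks and conversions under treatment $a$. By Poisson thinning,
$$N\mid U\sim\mathrm{Poi}(\Lambda),\qquad K\mid N,U\sim\mathrm{Bin}(N,q).$$
A user's record contains all their impressions, clicked or not. It also contains a prediction $\hat q\in[0,1]$ that is a function of $U$, such as the output of a pretrained model applied to recorded features.

We assume the following.

1. **Overlap.** $\Lambda\ge\lambda>0$ almost surely.
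2. **Prediction error.** $\mathbb E|q-\hat q|\le r$, where $0<r\le1/2$. With $\hat q=r=1/2$ this is no restriction.
3. **Contamination.** Each record is independently replaced, with probability $\gamma\ge0$, by a draw from an arbitrary distribution on records (Huber, 1964). Automated traffic is one source of such records.

The minimax risk is
$$\mathcal R=\inf_{\hat\psi}\ \sup\ \mathbb E|\hat\psi-\psi_a|,$$
where the supremum is over all laws satisfying these assumptions. We express the results through
$$\ell=2\log\frac{r}{\gamma+n^{-1/2}},$$
and assume $\ell\ge1$. Thus $re^{-\ell/2}=\gamma+n^{-1/2}$, and $\ell=\log(nr^2)$ for clean data.

## 4 Estimation without a Click Model

### 4.1 Plug-in Estimator and Count Weights

Let $\bar q=K/N$ when $N\ge1$, and $\bar q=\hat q$ otherwise. For a sequence $u$ with $u_0=1$, define
$$\hat\psi^u=\frac1n\sum_{i=1}^n\Big[\hat q_i+(1-u_{N_i})(\bar q_i-\hat q_i)\Big].\tag{1}$$
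This has the shape of a doubly robust estimator, with $1-u_N$ in place of an inverse propensity weight. Put
$$B(u)=\sup_{x\ge\lambda}|f_u(x)|,\qquad V(u)=\sup_{x\ge\lambda}\mathbb E_xu_N^2 .$$

**Lemma 4.1.** *Suppose $V(u)<\infty$. If $\gamma=0$, the bias of $\hat\psi^u$ is $\mathbb E[f_u(\Lambda)(\hat q-q)]$, and*
$$\mathbb E|\hat\psi^u-\psi_a|\le rB(u)+\frac{1+\sqrt{V(u)}}{\sqrt n}.\tag{2}$$
*For every $\gamma$,*
$$\mathbb E|\hat\psi^u-\psi_a|\le r\big[B(u)+2\|u\|_\infty e^{-\ell/2}\big].\tag{3}$$

The bias is a product of two factors, as in double robustness, but the analyst chooses the factor $f_u$. The plug-in average of the $\bar q_i$ corresponds to $u_j=\mathbb 1\{j=0\}$. Its worst-case bias is $re^{-\lambda}$, so it needs $\lambda\ge\ell/2-O(1)$ to reach the rate $\gamma+n^{-1/2}$.

### 4.2 The New Weights

Define polynomials $c_j$ by
$$e^z\cos(t\sqrt z)=\sum_{j\ge0}c_j(t)\frac{z^j}{j!}.$$
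The sequence $c_j(t)$ has bias function $\cos(t\sqrt x)$, and its size is at most about $e^{t^2/8}$. We mix these sequences so that the cosines cancel for $x\ge\lambda$, while giving little weight to large $t$.

Fix $\tau\ge2$ and $0<\rho\le\tau/(2\pi)$. Let
$$s(y)=\sqrt{\tau^2-4\pi^2y^2},\qquad H(t)=\int_0^\rho\operatorname{Re}\sqrt{s(y)^2-t^2}\,dy\quad(t\in\mathbb C).$$
The area of a quarter ellipse gives $\int_0^\infty\sqrt{(b-4\pi^2y^2)_+}\,dy=b_+/8$. Hence for real $t$ we have $0\le H(t)\le H(0)$ and
$$H(t)\le\frac{(\tau^2-t^2)_+}{8},\qquad\text{with equality when }|t|\ge s(\rho).\tag{4}$$
So the decay of $e^{H(t)}$ exactly offsets the cost $e^{t^2/8}$ on $[s(\rho),\tau]$.

To approximate $e^{H-H(0)}$ by an entire function, let $t_k$ solve $\nu(t_k)=k$ for $k\ge1$, where
$$\nu(t)=\frac1{2\pi}\int_0^\rho\sqrt{(t^2-s(y)^2)_+}\,dy .$$
For $0<\theta\le1$, set
$$h(t)=\Big(\frac{\sin(t/\tau)}{t/\tau}\Big)^{8}\prod_{k\ge1}\Big(1-\frac{t^2}{t_k^2}\Big)^2,\qquad u_j=\frac{\int_0^\tau h(t)\,c_j(\sqrt\theta\,t)\,dt}{\int_0^\tau h(t)\,dt}.\tag{5}$$

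**Lemma 4.2.** *If $\sqrt{\theta\lambda}\ge\rho+8/\tau$, the weights (5) satisfy $u_0=1$ and*
$$B(u)\le C\tau^6e^{-H(0)},\qquad \|u\|_\infty\le Ce^{\tau^2/8-H(0)}\int_0^\tau(1+t)^6e^{-(1-\theta)t^2/8}\,dt .$$

When $\tau=2\pi\rho$, we have $H(0)=\tau^2/8=\pi^2\rho^2/2$. For fixed $\theta<1$ the weights then stay bounded as $\lambda$ grows. Taking $\rho^2$ close to $\theta\lambda$ makes the bias decay like $e^{-\theta\pi^2\lambda/2}$, up to a power of $\lambda$.

## 5 Minimax Rates and the Root-$n$ Threshold

The function $\sigma$ from the abstract has the closed form
$$\sigma(\kappa)=\begin{cases}\dfrac1\pi\arcsin(\pi\sqrt\kappa)+\sqrt{\kappa(1-\pi^2\kappa)},&\kappa\le\pi^{-2},\\[6pt] 1/2,&\kappa\ge\pi^{-2}.\end{cases}$$
Let $\kappa_0=1/(\pi^2+4)\approx0.0721$.

**Theorem 5.1.** *Let $\kappa=\lambda/\ell$.*

*(a) An estimator of the form (1) has worst-case risk at most $C\ell^4\,re^{-\ell\sigma(\kappa)}$.*

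*(b) If $\gamma\ge n^{-1/2}$ or $\kappa\le\kappa_0$, then $\mathcal R\ge c\,\ell^{-5}\,re^{-\ell\sigma(\kappa)}$.*

*(c) If $\kappa\ge\kappa_1>\pi^{-2}$, then*
$$c\,(\gamma+n^{-1/2})\le\mathcal R\le C(\kappa_1)\,(\gamma+n^{-1/2}).$$
*The upper bound is attained by weights that depend only on $\ell$ and $\kappa_1$ and are bounded by $C(\kappa_1)$.*

Take $r=1/2$, $\gamma=n^{-1/2}$ and $\lambda=\kappa\log n$. The minimax risk is then $n^{-\sigma(\kappa)}$ up to logarithmic factors. The root-$n$ rate is attainable for $\kappa>\pi^{-2}$, and every estimator misses it by a power of $n$ for $\kappa<\pi^{-2}$. The table compares the exponents.

| $\kappa$ | 0.01 | 0.03 | 0.05 | 0.07 | $\pi^{-2}$ | 0.5 |
|---|---|---|---|---|---|---|
| Plug-in | 0.010 | 0.030 | 0.050 | 0.070 | 0.101 | 0.500 |
| Minimax | 0.197 | 0.328 | 0.407 | 0.459 | 0.500 | 0.500 |

Theorem 5.1 also covers fixed $\lambda$, where it gives $\mathcal R=re^{-2\sqrt{\lambda\ell}}\,\ell^{O(1)}$.

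With clean data, an estimator can put large weights on click counts far below $\lambda$, because those counts are rare. By part (b), this does not improve the exponent for $\kappa\le\kappa_0$. The next theorem shows that it does lower the threshold slightly.

**Theorem 5.2.** *Let $\gamma=0$, and suppose $\ell=\log(nr^2)\to\infty$ and $\lambda/\ell\to\kappa\in(0,\infty)$. There is a concave, strictly increasing function $\sigma_*\ge\sigma$, equal to $\sigma$ on $(0,\kappa_0]$, such that*
$$\frac1\ell\log\frac r{\mathcal R}\longrightarrow\min\{\sigma_*(\kappa),1/2\}.\tag{6}$$
*The solution $\kappa_*$ of $\sigma_*(\kappa_*)=1/2$ satisfies*
$$0.0902<\frac{\arctan(2/\pi)}{2\pi}\le\kappa_*<\frac1{\pi^2}<0.1014 .$$
*If $\kappa<\kappa_*$, then $\sqrt n\,\mathcal R\to\infty$. If $\kappa>\kappa_*$, an estimator of the form (1) satisfies, uniformly over the model,*
$$\sqrt n\;\mathbb E\Big|\hat\psi^u-\frac1n\sum_{i=1}^nq(U_i)\Big|\longrightarrow0 .\tag{7}$$

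The function $\sigma_*$ is defined by the convex program (13) in the Appendix. By (7), the estimator is asymptotically normal with variance $\operatorname{Var}(q)/n$ whenever $\operatorname{Var}(q)$ stays away from zero.

The theorems and their proofs have three further consequences.

- **A better CVR model helps only logarithmically.** Improving $r$ from a constant to $n^{-1/4}$ halves the number of clicks required.
- **Click modeling does not improve the worst-case rate.** Each pair of hypotheses in the lower bound has the same law of $(\omega,p_a,\mu_1)$ given the recorded features. The bounds therefore hold when that law is revealed. They also hold when treatment is randomized.
- **Treatment effects have the same rates.** If the assumptions hold in two arms, the upper bounds for $\psi_a-\psi_{a'}$ add. The lower bounds follow by holding one arm fixed.

## 6 Conclusion

About $\tfrac1{10}\log n$ expected clicks per user are necessary and sufficient for root-$n$ estimation of causal effects on CVR under arbitrary stable user traits. The constant is exactly $\pi^{-2}$ for procedures that tolerate a fraction $n^{-1/2}$ of arbitrary records. Below it, the minimax exponent is $\sigma(\kappa)$.

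For clean data we have not found a closed form for $\kappa_*$, or for the exponent between $\kappa_0$ and $\kappa_*$. The model assumes Poisson arrivals, discrete treatments and no carry-over between impressions. We have not optimized the logarithmic factors, which may matter at practical sample sizes, and we report no experiments.

## 7 Impact Statement

These results indicate how much repeated exposure is needed to separate a change in conversion behavior from a change in who clicks. The estimator requires linking impressions by user, but retains only two counts and one prediction per user and arm.

## References

- Ali, E. (2026). Sharp minimax rates and adaptive estimation of latent proportions in bivariate Poisson mixtures. arXiv:2611.26047.
- Chernozhukov, V., Fernández-Val, I., Hahn, J. and Newey, W. (2013). Average and quantile effects in nonseparable panel models. *Econometrica* 81.
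- Dan, J., Li, B., Deng, L. and Wang, Y. (2026). Doubly robust estimation of causal effect on CVR with targeted regularization. arXiv:2608.13461.
- Donoho, D. and Liu, R. (1991). Geometrizing rates of convergence, II. *Annals of Statistics* 19.
- Huber, P. (1964). Robust estimation of a location parameter. *Annals of Mathematical Statistics* 35.
- Jin, J. and Syrgkanis, V. (2025). Sharp structure-agnostic lower bounds for general linear functional estimation. arXiv:2512.17341.
- Juditsky, A. and Nemirovski, A. (2009). Nonparametric estimation by convex programming. *Annals of Statistics* 37.
- Koosis, P. (1992). *The Logarithmic Integral II*. Cambridge University Press.
- Lee, S. and Weidner, M. (2026). Bounding treatment effects by pooling limited information across observations. arXiv:2111.05243, May 2026 version.
- Ma, X. et al. (2018). Entire space multi-task model: an effective approach for estimating post-click conversion rate. *SIGIR*.
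- Polyanskiy, Y., Suresh, A. T. and Wu, Y. (2017). Sample complexity of population recovery. *COLT*.
- Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.
- Ransford, T. (1995). *Potential Theory in the Complex Plane*. Cambridge University Press.
- Robins, J. and Greenland, S. (1992). Identifiability and exchangeability for direct and indirect effects. *Epidemiology* 3.
- Schnabel, T. et al. (2016). Recommendations as treatments: debiasing learning and evaluation. *ICML*.
- Wang, X., Zhang, R., Sun, Y. and Qi, J. (2019). Doubly robust joint learning for recommendation on data missing not at random. *ICML*.
- Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics* 47.
- Zeng, Z., Balakrishnan, S., Han, Y. and Kennedy, E. (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.

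## A Appendix

### A.1 Proof of Lemma 4.1

Given $U$ and $N\ge1$, the mean of $\bar q$ is $q$. When $N=0$, the factor $1-u_N$ vanishes. The conditional mean given $U$ of a summand in (1) is therefore $\hat q+(1-f_u(\Lambda))(q-\hat q)$, which gives the bias formula.

The summand also equals $\bar q-u_N(\bar q-\hat q)$, so for any record it differs from $\psi_a$ by at most $1+|u_N|$. Adding the bias and the standard deviation gives (2).

With contamination, the bias is at most $rB(u)+\gamma(1+\|u\|_\infty)$ and the standard deviation is at most $(1+\|u\|_\infty)/\sqrt n$. Since $\|u\|_\infty\ge1$, we obtain (3). ∎

### A.2 Proof of Lemma 4.2

**Step 1: the size of $c_j(t)$.** We have $c_0=1$, so $u_0=1$. For $j\ge1$ and $t\ge0$, apply Cauchy's formula on $z=je^{i\phi}$, $|\phi|\le\pi$. Put $\eta=|\operatorname{Im}\sqrt z|$. Then $\operatorname{Re}z=j-2\eta^2$ and $\eta\ge\sqrt j\,|\phi|/\pi$. Using $j!\le e\sqrt j\,(j/e)^j$ and $t\eta-2\eta^2=t^2/8-2(\eta-t/4)^2$,
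$$|c_j(t)|\le\frac{e\sqrt j}{2\pi}\int_{-\pi}^{\pi}e^{t\eta-2\eta^2}d\phi\le e^{1+t^2/8}\int_0^\infty e^{-2(\alpha-t/4)_+^2}\,d\alpha\le e(1+t)e^{t^2/8}.\tag{8}$$

**Step 2: the size of the product.** Let $\Pi(z)=\prod_k(1-z^2/t_k^2)$. Since $\nu(t)\le\rho t/(2\pi)$, we have $t_k\ge2\pi k/\rho$. The product formula for $\sinh$ shows that $\Pi$ is entire with $|\Pi(z)|\le e^{\rho|z|/2}$. We claim that
$$\Pi(x)^2\le C(1+x)^5e^{H(x)-H(0)}\qquad(x\ge0).\tag{9}$$

By the definition of $\nu$, for nonnegative or $\nu$-integrable $F$,
$$\int_0^\infty F\,d\nu=\frac1{2\pi}\int_0^\rho\!\!\int_0^\infty F\big(\sqrt{s(y)^2+\alpha^2}\big)\,d\alpha\,dy .$$
Put $t_0=0$. Each interval $[t_{k-1},t_k]$ has $\nu$-mass one, so
$$\sum_kt_k^{-2}\le\int_0^\infty t^{-2}d\nu=\frac14\int_0^\rho\frac{dy}{s(y)}\le\frac1{16}.\tag{10}$$

Fix $x\ge0$, and let $z=x+i/(1+x)$ and $\varphi(t)=\log|1-z^2/t^2|$. Then $|\varphi(t)|$ is bounded by a multiple of $t^{-2}$, so $\varphi$ is $\nu$-integrable. For $\operatorname{Re}b>0$ and $s\ge0$ we have the standard integral
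$$\int_0^\infty\log\Big|\frac{\alpha^2+b^2}{\alpha^2+s^2}\Big|\,d\alpha=\pi(\operatorname{Re}b-s).$$
Taking $b^2=s(y)^2-z^2$ gives $\int\varphi\,d\nu=\tfrac12(H(z)-H(0))$.

As $t$ increases, $1-z^2/t^2$ moves along a ray toward $1$. If $\operatorname{Re}z^2\le0$, then $\varphi$ is decreasing. Otherwise it decreases to $\log(|\operatorname{Im}z^2|/|z|^2)$ and then increases to $0$. In that case $|z|^2/|\operatorname{Im}z^2|\le x/\operatorname{Im}z\le(1+x)^2$. So the total upward variation of $\varphi$ is always at most $2\log(1+x)$.

The difference $\varphi(t_k)-\int_{t_{k-1}}^{t_k}\varphi\,d\nu$ is at most the upward variation on that interval. Also $|\Pi(x)|\le|\Pi(z)|$, factor by factor. Summing over $k$,
$$\log\Pi(x)^2\le H(z)-H(0)+4\log(1+x).$$

It remains to compare $H(z)$ with $H(x)$. Note that $|z^2-x^2|\le2$. If $b$ is real and $|\zeta-b|\le2$, then
$$|\operatorname{Re}\sqrt\zeta-\operatorname{Re}\sqrt b|\le\min_\pm|\sqrt\zeta\pm\sqrt b|\le2\min(1,|b|^{-1/2}).$$
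Indeed, the two moduli have product at most $2$, and the larger is at least $\sqrt{|b|}$. Substituting $\alpha=2\pi y$,
$$H(z)-H(x)\le\frac1\pi\int_0^\tau\min\big(1,|\tau^2-x^2-\alpha^2|^{-1/2}\big)\,d\alpha .$$
If $x\le\tau/2$, rescaling $\alpha$ by $\sqrt{\tau^2-x^2}$ bounds this by a constant. If $x>\tau/2$, use
$$|\tau^2-x^2-\alpha^2|\ge\big(\alpha-\sqrt{(\tau^2-x^2)_+}\big)^2$$
to bound it by $\frac2\pi(1+\log\tau)\le C+\log(1+x)$. This proves (9).

**Step 3: the weights.** By (9), $h$ is integrable on $\mathbb R$. It is nonnegative, even and entire of exponential type at most $\rho+8/\tau$. By (10), it is bounded below on $[0,1]$, so $Z=\int_0^\tau h\ge c$.

The Paley–Wiener theorem gives $\int_0^\infty h(t)\cos(tw)\,dt=0$ for $w\ge\rho+8/\tau$. Hence for $x\ge\lambda$,
$$f_u(x)=\frac1Z\int_0^\tau h(t)\cos(t\sqrt{\theta x})\,dt=-\frac1Z\int_\tau^\infty h(t)\cos(t\sqrt{\theta x})\,dt .$$
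Since $H=0$ on $[\tau,\infty)$, (9) gives
$$|f_u(x)|\le Ce^{-H(0)}\int_\tau^\infty t^5(\tau/t)^8\,dt\le C\tau^6e^{-H(0)}.$$
Substituting (4), (8) and (9) into (5) gives the bound on $\|u\|_\infty$. ∎

### A.3 From Arbitrary Estimators to Count Weights

**Lemma A.1.** *We have $\mathcal R\ge re^{-\ell/2}/32$. Moreover, there is a sequence $v$ with $v_0=r/(4\mathcal R)$ such that, for all $x\ge\lambda$,*
$$|f_v(x)|\le1,\qquad \mathbb E_x\frac{v_N^2}{1+N}\le Ce^{\ell}(1+x)^2 .\tag{11}$$
*If $\gamma\ge n^{-1/2}$, the second inequality holds for all $x\ge0$.*

*Proof.* Call $\gamma\ge n^{-1/2}$ Case 1 and $\gamma<n^{-1/2}$ Case 2. Put $\varepsilon=e^{-\ell/2}/16$. Then $r\varepsilon\le\gamma/8$ in Case 1 and $r\varepsilon\le n^{-1/2}/8$ in Case 2. Write $\mathsf h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$.

**Two-point bound.** Let $P_\pm$ be uncontaminated record laws with targets $\psi_\pm$. Suppose that $\mathrm{TV}(P_+,P_-)\le\gamma$ in Case 1, or that $n\mathsf h^2(P_+,P_-)\le1/4$ in Case 2.

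In Case 1 the contaminations can make the two observed laws equal, since each needs mass at most $\gamma$ to cover the other's excess. In Case 2, contaminate each law by itself; the $n$-sample total variation is then at most $1/2$. In both cases Le Cam's inequality gives
$$\mathcal R\ge|\psi_+-\psi_-|/4 .$$

Bernoulli laws with means $\frac12\pm d$ have total variation $2d$ and $\mathsf h^2\le8d^2$. Take $\Lambda=\lambda$, and let the type be $q=\hat q\in\{0,1\}$ with mean $\frac12\pm r\varepsilon$. The two-point bound gives $\mathcal R\ge r\varepsilon/2$, which is the first claim. In particular, $\delta:=4\mathcal R/r\ge\varepsilon$.

**A family of hypotheses.** Take $\hat q=1/2$ and types $(x,b)\in[\lambda,\infty)\times\{\pm1\}$, with $\Lambda=x$ and $q=\frac12+br$. Give every other kind of impression an intensity that does not depend on the type. Then $(N,K)$ is sufficient.

For a randomized experiment with known constant $p_a$, instead take $\omega$ constant and $\mu_1=\min\{1,x/(\omega p_a)\}$. As $\omega\to\infty$ with $n$ fixed, the record is within $o(1)$ in total variation of $(N,K)$ together with independent noise. The same bounds then follow.

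Let $G_0$ have density $(1+x-\lambda)^{-2}$ on $[\lambda,\infty)$, and put $\beta_j=\int\mathrm{poi}_x(j)\,dG_0(x)$. Restricting the integral to $[x,x+1]$ shows that
$$\mathrm{poi}_x(j)\le e(2+x)^2\beta_j\qquad(x\ge\lambda).\tag{12}$$
On sequences $(y_j)_{j\ge1}$ use the norm
$$\|y\|=\sum_j j|y_j|\quad\text{(Case 1)},\qquad \|y\|=\Big(\sum_j jy_j^2/\beta_j\Big)^{1/2}\quad\text{(Case 2)}.$$

Let $\Delta=\Delta^+-\Delta^-$ be a finitely supported signed measure on $[\lambda,\infty)$ with total variation norm $|\Delta|\le1$. Write $m(\Delta)=\int d\Delta$ and $y_j^\Delta=\int\mathrm{poi}_x(j)\,d\Delta(x)$. The norm of $y^\Delta$ is finite, by (12) in Case 2. Define the type distributions
$$G_\pm=\tfrac12\big(\Delta^+\otimes\mathrm{Dirac}_{\pm1}+\Delta^-\otimes\mathrm{Dirac}_{\mp1}\big)+\big(1-\tfrac12|\Delta|\big)\,G_0\otimes\mathrm{Unif}\{\pm1\}.$$
They have the same law of $\Lambda$, and $\psi_+-\psi_-=r\,m(\Delta)$.

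Let $Q_j^\pm=\mathrm{Bin}(j,\frac12\pm r)$. The laws of $(N,K)$ satisfy
$$(P_+-P_-)(j,\cdot)=\tfrac12y_j^\Delta(Q_j^+-Q_j^-),\qquad (P_++P_-)(j,\cdot)\ge\tfrac12\beta_j(Q_j^++Q_j^-),$$
and they agree at $j=0$. We have $\mathrm{TV}(Q_j^+,Q_j^-)\le2jr$ and $\mathsf h^2(Q_j^+,Q_j^-)\le8jr^2$. Also, $\mathsf h^2\le\sum(P-Q)^2/(P+Q)\le2\mathsf h^2$ for any two mass functions. Therefore
$$\mathrm{TV}(P_+,P_-)\le r\|y^\Delta\|\quad\text{(Case 1)},\qquad \mathsf h^2(P_+,P_-)\le8r^2\|y^\Delta\|^2\quad\text{(Case 2)}.$$
By the two-point bound, $\|y^\Delta\|\le\varepsilon$ implies $m(\Delta)\le\delta$.

**Separation.** The symmetric convex set $\{(m(\Delta),y^\Delta)\}$ is thus disjoint from the open convex set $\{(m,y):m>\delta,\ \|y\|<\varepsilon\}$. By the Hahn–Banach theorem, some nonzero continuous functional $(m,y)\mapsto\alpha m-\sum_jd_jy_j$ is at least as large on the second set as on the first. This forces $\alpha\ge0$. With $d_0=0$ and $\|\cdot\|_*$ the dual norm, it gives
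$$\sup_{x\ge\lambda}|\alpha-\mathbb E_xd_N|+\varepsilon\|d\|_*\le\alpha\delta .$$
If $\alpha=0$ then $d=0$, which is excluded. So we may take $\alpha=1$.

Set $v_j=(1-d_j)/\delta$. Then $v_0=r/(4\mathcal R)$ and $|f_v|\le1$ on $[\lambda,\infty)$. In Case 1, $\|d\|_*=\sup_j|d_j|/j$, so $|v_j|\le(1+j)/\varepsilon$. This gives the second inequality of (11) for all $x\ge0$. In Case 2, $\|d\|_*^2=\sum_j\beta_jd_j^2/j$, so $\sum_j\beta_jv_j^2/(1+j)\le4/\varepsilon^2$. Then (12) gives that inequality for $x\ge\lambda$. ∎

### A.4 Proof of Theorem 5.1

For $\tau=2\sqrt\ell$, a change of variables gives
$$\ell\sigma(\kappa)=\int_0^{\min(\sqrt\lambda,\ \tau/(2\pi))}s(y)\,dy .$$

**Part (a).** Take this $\tau$. If $\sqrt\lambda\le8/\tau$, then $\ell\sigma(\kappa)\le8$, and $u\equiv1$ has risk at most $3r$ by (3).

Otherwise use (5) with $\theta=1$ and $\rho=\min(\sqrt\lambda-8/\tau,\ \tau/(2\pi))$. Since $s\le\tau$, we have $H(0)\ge\ell\sigma(\kappa)-8$. As $\tau^2/8=\ell/2$, Lemma 4.2 and (3) bound the risk by $Cr\tau^7e^{-H(0)}$, which proves (a).

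**Part (c).** The lower bound is in Lemma A.1. For the upper bound take
$$\theta=(\pi^2\kappa_1)^{-1/3}<1,\qquad \tau=2\sqrt{\ell/\theta},\qquad\rho=\tau/(2\pi).$$
Then $\theta\lambda\ge\rho^2/\theta$, so Lemma 4.2 applies once $\ell$ exceeds a constant depending on $\kappa_1$. Here $H(0)=\tau^2/8=\ell/(2\theta)$. Hence $\|u\|_\infty\le C(\kappa_1)$ and $B(u)\le C(\kappa_1)e^{-\ell/2}$, and (3) gives the claim. For smaller $\ell$, use $u\equiv1$.

**Part (b).** If $\kappa\ge\pi^{-2}$, the first claim of Lemma A.1 suffices. Otherwise define $s$ and $H$ with $\tau=2\sqrt\ell$ and $\rho=\sqrt\lambda$, so that $H(0)=\ell\sigma(\kappa)$. Let $v$ be the sequence in Lemma A.1. We must show that $v_0\le C\ell^5e^{H(0)}$.

*Step 1: high frequencies.* By (11) and Cauchy–Schwarz, $f_v$ is entire and
$$|f_v(z)|\le e^{|z|-\operatorname{Re}z}\,\mathbb E_{|z|}|v_N|\le Ce^{\ell/2}(1+|z|)^{3/2}e^{|z|-\operatorname{Re}z}.$$
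This holds for $|z|\ge\lambda$, and for all $z$ if $\gamma\ge n^{-1/2}$. Put $G(w)=f_v(w^2)e^{-w^2/\ell}$. For $w=\xi+i\eta$ in the corresponding region,
$$|G(w)|\le Ce^{\ell/2}(1+\xi^2+\eta^2)^{3/2}e^{(2+1/\ell)\eta^2-\xi^2/\ell}.$$

Let $\hat G(t)=\int_{\mathbb R}G(w)e^{itw}dw$, an even function. For $t\ge s(\rho)$, move the contour to $\operatorname{Im}w=t/4$. The bound on $G$ holds on this whole line. This is immediate if $\gamma\ge n^{-1/2}$. Otherwise it follows because $\kappa\le\kappa_0$ is equivalent to $s(\rho)\ge4\rho$. We obtain
$$|\hat G(t)|\le C\ell^2(1+t)^3\exp\Big\{\frac{\tau^2-t^2}8+\frac{t^2}{16\ell}\Big\}\qquad(t\ge s(\rho)).$$
For $t\le\tau$, the last term in the exponent is at most $1/4$. For $t\ge\tau$, the whole exponent is at most $1/4-(t-\tau)^2/16$. The equality case of (4) now gives
$$|\hat G(t)|\le C\ell^4e^{H(t)}\quad(|t|\ge s(\rho)),\qquad \int_{|t|\ge\tau}|\hat G(t)|\,dt\le C\ell^4 .$$

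*Step 2: low frequencies.* Define the entire function
$$g(t)=\int_{-\rho}^{\rho}G(w)e^{itw}\,dw .$$
Since $|f_v|\le1$ on $[\lambda,\infty)$, we have $|g-\hat G|\le\sqrt{\pi\ell}$ on the real line. Also, $|g(t)|e^{-\rho|\operatorname{Im}t|}$ is bounded on $\mathbb C$.

Let $\Omega=\mathbb C\setminus\{t\in\mathbb R:|t|\ge s(\rho)\}$. The function $H$ is continuous on $\mathbb C$. It is harmonic on $\Omega$, because $s(y)\ge s(\rho)$ for $y\le\rho$. For every $s\ge0$,
$$2\big(\operatorname{Re}\sqrt{s^2-t^2}\big)^2=|s^2-t^2|+s^2-\operatorname{Re}t^2\ge2(\operatorname{Im}t)^2,$$
so $H(t)\ge\rho|\operatorname{Im}t|$.

Thus $\log|g|-H$ is subharmonic and bounded above on $\Omega$. By Step 1, it is at most $\log(C\ell^4)$ at every finite boundary point. For subharmonic functions that are bounded above on a domain with nonpolar boundary, the maximum principle remains valid when one boundary point is omitted (Ransford, 1995, Theorem 3.6.9). Omitting $\infty$, we conclude that $|g|\le C\ell^4e^H$ everywhere.

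It follows that $|\hat G(t)|\le C\ell^4e^{H(0)}$ for all real $t$. By Fourier inversion,
$$\frac r{4\mathcal R}=v_0=G(0)\le\frac1{2\pi}\int_{\mathbb R}|\hat G|\le C\tau\ell^4e^{H(0)}+C\ell^4\le C\ell^5e^{\ell\sigma(\kappa)}.\qquad∎$$

### A.5 Proof of Theorem 5.2

**The exponent.** For $\lambda,\ell>0$, define
$$\Phi(\lambda,\ell)=\log\sup\big\{v_0:\ |f_v(x)|\le1\ \text{ and }\ \mathbb E_xv_N^2\le e^\ell\ \text{ for all }x\ge\lambda\big\}.\tag{13}$$
This is nondecreasing in both arguments. The sequence $v\equiv1$ is feasible, and every feasible $v$ has $e^{-\lambda}v_0^2\le e^\ell$. So $0\le\Phi\le(\ell+\lambda)/2$.

The function $\Phi$ is superadditive. Let $v$ and $v'$ be feasible for $(\lambda,\ell)$ and $(\lambda',\ell')$. Put $\theta=\lambda/(\lambda+\lambda')$ and
$$v''_j=\mathbb E[v_Jv'_{j-J}],\qquad J\sim\mathrm{Bin}(j,\theta).$$
Poisson thinning gives $f_{v''}(x)=f_v(\theta x)f_{v'}((1-\theta)x)$. By Jensen's inequality, the second moment of $v''$ is at most the product of the two second moments. Thus $v''$ is feasible for $(\lambda+\lambda',\ell+\ell')$, and $v_0''=v_0v_0'$.

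By Fekete's lemma, the limit
$$\sigma_*(\kappa)=\lim_{\ell\to\infty}\Phi(\kappa\ell,\ell)/\ell$$
exists. Superadditivity makes $\sigma_*$ concave, and hence continuous on $(0,\infty)$. By monotonicity, $\Phi(\lambda,\ell)/\ell\to\sigma_*(\kappa)$ whenever $\ell\to\infty$ and $\lambda/\ell\to\kappa$.

If $\lambda\ge\ell$, the sequence $e^{(\ell+\lambda)/2}\mathbb 1\{j=0\}$ is feasible. Hence $\sigma_*(\kappa)=(1+\kappa)/2$ for $\kappa\ge1$. By concavity, all slopes of $\sigma_*$ are at least $1/2$.

**Proof of (6).** Apply (2) to $u=v/v_0$ for feasible $v$ with $v_0>0$. Since $e^{\ell/2}=r\sqrt n$,
$$\mathcal R\le2re^{-\Phi(\lambda,\ell)}+re^{-\ell/2}.$$

Conversely, take $v$ from Lemma A.1, fix $\theta\in(0,1)$, and set $\tilde v_j=\theta^jv_j$. We use the identity
$$\mathbb E_x[\theta^NF(N)]=e^{-(1-\theta)x}\,\mathbb E_{\theta x}F(N)$$
and the boundedness of $\theta^j(1+j)$. By (11), for $x\ge\lambda/\theta$,
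$$|f_{\tilde v}(x)|\le1,\qquad \mathbb E_x\tilde v_N^2\le C(\theta)\,e^\ell(1+x)^2e^{-(1-\theta)x}\le C'(\theta)\,e^\ell .$$
Therefore $\log(r/(4\mathcal R))\le\Phi(\lambda/\theta,\ \ell+\log C'(\theta))$. Divide by $\ell$, take the limit, and let $\theta\uparrow1$. Together with $\mathcal R\ge re^{-\ell/2}/32$, this proves (6).

Comparing (6) with Theorem 5.1 gives $\sigma_*\ge\sigma$. It also gives equality on $(0,\kappa_0]$, where $\sigma<1/2$.

**Location of the threshold.** For $\kappa\le\pi^{-2}$ we have $\sigma'(\kappa)=\sqrt{1/\kappa-\pi^2}$. In particular,
$$\sigma'(\kappa_0)=2,\qquad\sigma(\kappa_0)=\frac1\pi\arctan\frac\pi2+2\kappa_0 .$$
Concavity gives $\sigma_*(\kappa)\le\frac1\pi\arctan\frac\pi2+2\kappa$ for $\kappa\ge\kappa_0$. At $\kappa=\kappa_*$ this yields $\kappa_*\ge\arctan(2/\pi)/(2\pi)$.

Since $\sigma'(\pi^{-2})=0$, for small $d>0$ we have
$$\sigma_*(\pi^{-2})\ge\sigma(\pi^{-2}-d)+d/2>1/2 .$$
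Hence $\kappa_*<\pi^{-2}$. If $\kappa<\kappa_*$, then (6) gives $\sqrt n\,\mathcal R=\exp\{\ell(1/2-\sigma_*(\kappa)+o(1))\}\to\infty$.

**Proof of (7).** Let $\kappa>\kappa_*$. Choose a feasible $v$ with $\log v_0\ge\Phi(\lambda,\ell)-1$, and put $u=v/v_0$. Both $\sqrt n\,rB(u)$ and $\sqrt{V(u)}$ are at most $e^{\ell/2-\Phi(\lambda,\ell)+1}$, which tends to zero.

A summand of (1) differs from $q$ by $(\bar q-q)-u_N(\bar q-\hat q)$. The mean of this difference is at most $rB(u)$ in absolute value. Moreover,
$$\mathbb E(\bar q-q)^2\le\mathbb E\frac1{N+1}\le\frac1\lambda .$$
By independence across users,
$$\sqrt n\;\mathbb E\Big|\hat\psi^u-\frac1n\sum_iq(U_i)\Big|\le\sqrt n\,rB(u)+\lambda^{-1/2}+\sqrt{V(u)}\longrightarrow0 .\qquad∎$$
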